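# Weak and Strong Secrecy Can Differ Without an Auxiliary Key: Wireline Networks with Maximal Error or Correlated Keys

Claude

*Autonomous unpublished manuscript*

## Abstract

Mojahedian, Gohari and Aref turn weakly secure network codes into strongly secure ones by adding an auxiliary key of vanishing rate. We show that this key cannot be dropped in two settings. Under vanishing maximal error, we give a network in their model whose weak and strong secrecy regions differ without the key. Under vanishing average error, when the nodes and the eavesdropper may hold correlated i.i.d. keys, the two capacities of a single-message line network can differ by an arbitrarily large factor. In these line networks, the shortest key that closes the gap at blocklength $n$ has $\Theta(\sqrt{n\log n})$ bits if strong secrecy is measured by mutual information. If it is measured by total variation, $\omega(\sqrt n)$ bits are necessary and sufficient. The case of average error with independent uniform keys remains open.

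## 1 Introduction

A code is weakly secure if it leaks $o(n)$ bits in $n$ uses of a network, and strongly secure if it leaks $o(1)$ bits. In the standard models the two conditions give the same capacity. Maurer and Wolf [2] proved this for key agreement and the wiretap channel, and Jalali and Ho [3] carried their method over to wiretap networks. For message transmission, such conversions re-encode each message at random at the node where it originates.

Mojahedian, Gohari and Aref [1] consider wireline networks in which a message may be available at several nodes. These nodes must then agree on the random re-encoding. The proof of the equivalence in [1, Theorem 3] therefore gives them a new secret key, whose rate tends to zero. This raises two questions. Does the equivalence hold without that key? If not, how long must the key be?

Several earlier works come close. Wiese and Boche [4] found a strongly secure region for the wiretap multiple-access channel that carries no common message unless the encoders share randomness, but they have no matching converse. Bloch and Laneman [5] separate weak from strong secrecy for a class of codes, rather than for capacities. Seeds on the scale $\sqrt n$ arise in nearly uniform compression and its use for strong secrecy [6]. Without secrecy, Noorzad, Effros and Langberg [7], building on Dueck [8], showed that negligible cooperation can increase the maximal-error capacity of a multiple-access channel with deterministic encoders. Our lower bounds allow unlimited private randomness at every node.

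**Our contribution:** We show that the auxiliary key is necessary in two settings. In both, the links are noiseless, there is one eavesdropper, and all messages are protected jointly.

- **Maximal error, in the model of [1].** Theorem 1 gives a network with no keys and a rate tuple that is achievable with weak secrecy but not with strong secrecy. At this tuple, the least sum of leakage and auxiliary key length that permits maximal error $\epsilon\to0$ is $\Theta(\log(1/\epsilon))$, provided $\log(1/\epsilon)\le\sqrt n$.
- **Average error, with correlated keys.** Here we extend the model of [1] by giving the nodes and the eavesdropper correlated i.i.d. observations, as in [2]. Theorem 2 gives line networks with one message, held by $t$ nodes, where the ratio of weak to strong capacity without an auxiliary key approaches $t$. Theorem 3 determines the order of the key length that closes the gap. The answer is different for the two definitions of strong secrecy compared in [1, Remark 1].

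These results do not contradict [1], whose key rates are only required to converge. They show that its vanishing key rate cannot in general be replaced by no key. We know of no earlier separation of the two capacities in either setting.

Theorem 1 builds on the lines-and-parabolas example and the copying argument of Kaced and Romashchenko [9], who follow the method of Zhang and Yeung [10]. The keys in Theorem 2 use pointer jumping, which was applied to key generation in [11]. Its converse tracks the information gained by revealing random coordinates, as in the pinning argument of [12].

**Notation:** We write $[n]=\{1,\dots,n\}$ and $C_{<i}=(C_1,\dots,C_{i-1})$. Relative entropy is denoted by $\mathrm{KL}$, total variation distance by $d_{\rm TV}$, and binary entropy by $h$. Information is measured in bits, and $\log$ has base two.

## 2 Definitions

A wireline network is a directed graph of noiseless links. The messages $\mathbf M$ are independent and uniform. Each is available at some nodes and demanded by some sinks. Every node has unlimited private randomness. The eavesdropper hears a fixed set of links, and $\mathbf C$ denotes its entire view.

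In a sequence of codes with blocklength $n\to\infty$, a message of rate $R$ has $n(R+o(1))$ bits, and a link of capacity $c$ carries at most $n(c+o(1))$ bits. Our examples are acyclic, so each link carries one word, computed from everything available at its tail.

**Keys:** In [1], the keys of a network are independent and uniform, and each is shared by a set of nodes. In a network with *correlated keys*, each node and the eavesdropper instead observe one component of $n$ i.i.d. copies of a finite random vector. We use this extension only in Section 3.3.

An *auxiliary key* $K$ is an additional uniform string of $k_n$ bits, independent of everything else and hidden from the eavesdropper. We give it to all legitimate nodes. Our lower bounds therefore also cover keys of total length $k_n$ shared by smaller sets of nodes.

**Decoding conditions:** For each value of $\mathbf M$, consider the probability that some sink errs, taken over keys and private randomness. The *average error* and the *maximal error* are the mean and the maximum of this probability over the values of $\mathbf M$. Both are named in [1] as versions of the $\epsilon$-error condition.

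**Secrecy conditions:** For uniform messages, put
$$L_n=I(\mathbf M;\mathbf C),\qquad \Delta_n=d_{\rm TV}(p_{\mathbf{MC}},\,p_{\mathbf M}p_{\mathbf C}).$$

- *Weak secrecy* means $L_n=o(n)$.
- *Strong secrecy in mutual information* means $L_n\to0$.
- *Strong secrecy in total variation* means $\Delta_n\to0$.
- *Perfect secrecy* means $L_n=0$.

We often omit the subscript $n$. Facts (A1)–(A4) are collected in the appendix.

## 3 Main Results

### 3.1 A remark on linear codes

Linear codes in the model of [1] need no auxiliary key, so a separation must use nonlinear codes. The following simple observation is close to [13, Theorem 6.2], which treats messages located at a single node.

**Remark 1.** Suppose $\mathbf C=\sum_iA_iM_i+B\mathbf K+G\mathbf W$ over a field $\mathbb F$, where $\mathbf K$ and $\mathbf W$ are the keys and the private randomness. Let $\phi$ be the quotient map by the column space of $[B\;G]$, and let $r$ be the rank of $\phi\,[A_1\,A_2\cdots]$. Then $L=r\log|\mathbb F|$. Restricting each $M_i$ to $\ker(\phi A_i)$ shortens it by at most $L$ bits and gives perfect secrecy. If the original error is below $1/2$, it is zero by [1, Theorem 2], and the restriction keeps it zero.

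### 3.2 Result for maximal error

The network $\mathcal N_1$ has no keys. It has five messages $X,P,Q,U,V$, and we study the rate tuple
$$\mathbf r=(16,8,8,8,8).$$
Six nodes each send one word. The eavesdropper hears $\mathbf C=(F_A,F_B)$.

| Word | Inputs of its sender | Capacity |
|---|---|---|
| $F_A$ | $Q$ | $1$ |
| $F_B$ | $P$ | $1$ |
| $E$ | $P,Q$ | $15.25$ |
| $D$ | $X,E$ | $16$ |
| $A$ | $X,P,U,F_A$ | $16.25$ |
| $B$ | $X,Q,V,F_B$ | $16.25$ |

There are seven sinks.

| Sink | Inputs | Demand |
|---|---|---|
| 1 | $D,X,P$ | $Q$ |
| 2 | $D,X,Q$ | $P$ |
| 3 | $A,Q$ | $P$ |
| 4 | $B,P$ | $Q$ |
| 5 | $A,D,P$ | $U$ |
| 6 | $B,D,Q$ | $V$ |
| 7 | $A,B,P,Q,U,V$ | $X$ |

To obtain point-to-point links, send each of $A,B,D$ to a relay, joined to the relevant sinks by links of the same capacity. A message that is an input of a sink can be supplied by a separate source over an untapped link of large capacity. A sink with the listed inputs can simulate these extra nodes without changing its own error probability. It therefore suffices to prove lower bounds for the tables as written.

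**Theorem 1 (Leakage versus maximal error).** *Consider codes of rate $\mathbf r$ on $\mathcal N_1$.*

*(a) If the maximal error $\epsilon_n$ tends to zero and $L_n+k_n=o(n)$, then*
$$L_n+3k_n\ \ge\ \left(\tfrac1{64}-o(1)\right)\log\frac1{\epsilon_n}.$$

*(b) Let $\epsilon_n\to0$ with $\log(1/\epsilon_n)\le\sqrt n$. For large $n$, there are codes with maximal error at most $\epsilon_n$, $k_n=0$ and $L_n=O(\log(1/\epsilon_n))$. There are also such codes with $L_n=0$ and $k_n=O(\log(1/\epsilon_n))$.*

*(c) With vanishing maximal error and no auxiliary key, $\mathbf r$ is achievable with weak secrecy, but not with strong secrecy under either definition.*

**Proof.**

**High level structure of the proof:** Sink 7 recovers lines from their values at the points $P_j$ and $Q_j$. It needs help wherever $P_j=Q_j$. When such coincidences are frequent, sinks 3 and 4 need fewer bits, which frees capacity for this help. The senders of $A$ and $B$ can estimate the number of coincidences from a few leaked symbols. For the converse, we construct a dependent message distribution on which sink 7 fails, and we show that small leakage does not let the senders recognize it reliably.

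**Step 1: The code for (b).** Let $\mathbb F=\mathbb F_{256}$. View $P,Q,U,V$ as vectors in $\mathbb F^n$, and $X$ as $n$ affine functions $X_j:\mathbb F\to\mathbb F$.

The word $E$ lists the unordered pairs $\{P_j,Q_j\}$. It fits because $256\cdot257/2<2^{15.25}$. The word $D$ lists the monic quadratics
$$D_j(z)=X_j(z)+(z-P_j)(z-Q_j),$$
using $16n$ bits. Sinks 1 and 2 subtract $X_j$ and find the root they do not know.

The first $8n$ bits of $A$ list $U_j+X_j(P_j)$, and those of $B$ list $V_j+X_j(Q_j)$. Since $D_j$ agrees with $X_j$ at $P_j$ and $Q_j$, sinks 5 and 6 decode correctly. Sink 7 learns $X_j(P_j)$ and $X_j(Q_j)$. It lacks only the slopes at the $N$ positions where $P_j=Q_j$.

Let $\gamma=1/100$. The word $F_A$ consists of $\ell\le n$ independent uniform positions and the values of $Q$ there. The sender of $A$ computes $\hat N$, which is $n$ times the fraction of sampled positions with $P_j=Q_j$. Call $\hat N$ *accurate* if $|\hat N-N|\le\gamma n$. For every message tuple, Hoeffding's inequality shows that $\hat N$ is accurate except with probability $2e^{-2\gamma^2\ell}$.

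The sender appends $\hat N$ and two hashes:

- a hash of $P$, with $\lceil n\log271-4\hat N+5\gamma n\rceil$ bits;
- a hash of the string formed by the first four bits of every slope, with $\lceil4\hat N+5\gamma n\rceil$ bits.

Together the hashes have fewer than $8.19n$ bits for large $n$.

Suppose $\hat N$ is accurate. Sink 3 searches among the strings that agree with $Q$ in at least $\hat N-\gamma n$ positions. The sum of $16^{\text{number of agreements}}$ over $\mathbb F^n$ is $271^n$, so there are at most $271^n2^{-4\hat N+4\gamma n}$ candidates. Sink 7 has $2^{4N}\le2^{4\hat N+4\gamma n}$ candidates for the half-slopes. With uniformly random hash functions, one of these two searches is ambiguous with probability at most $2^{1-\gamma n}$.

We make the hash functions cheap to describe by the standard sampling argument [14]. A *collection* consists of a pair of hash functions for each of the $\ell+1$ values of $\hat N$. Draw $2^{\lfloor\gamma n/2\rfloor}$ independent random collections, and let $b=10^4$. For a fixed message tuple and a fixed accurate $\hat N$, the probability that at least $b$ collections fail is at most
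$$\left(2^{\gamma n/2}\,2^{1-\gamma n}\right)^b=2^{b-50n}.$$
There are at most $2^{48n}(\ell+1)$ such choices. Hence, for large $n$, some list has fewer than $b$ failing collections for every choice. Fix this list. The sender picks a collection privately and appends its index. The length of $A$ is at most $16.195n+O(\log n)$.

Construct $B$ symmetrically, using samples of $P$, a hash of $Q$, and the last four bits of every slope. The maximal error is at most $4e^{-2\gamma^2\ell}+2^{-\Omega(n)}$. Thus $\ell=O(\log(1/\epsilon_n))$ suffices, and $F_A,F_B$ then fit on their links.

The sampled positions are independent of the messages, so $L\le16\ell$. Alternatively, a one-time pad of $16\ell$ bits on the sampled values gives $L=0$. This proves (b).

**Step 2: Constraints on an arbitrary code.** Assume the hypotheses of (a). Put
$$G=(K,F_A,F_B),\qquad\lambda=I(P,Q;G)\le L+k=o(n).$$
Write $H_G$ and $I_G$ for quantities conditioned on $G$.

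Given $K$, the pairs $(P,F_B)$ and $(Q,F_A)$ are independent. Hence, given $G$, the five messages and the private randomness of the other nodes are mutually independent. Each message has conditional entropy within $o(n)$ of its length.

Given $G$, the pair $(A,P)$ is independent of $Q$. Fano's inequality at sink 3 therefore gives $I_G(A;P)\ge8n-o(n)$. Also, $U$ is independent of $(G,P,D)$, so sink 5 gives $I_G(A;U|P,D)\ge8n-o(n)$. It follows that $I_G(A;P,D,U)\ge16n-o(n)$. By the capacity of $A$, and symmetrically for $B$,
$$H_G(A|P,U,D)\le\tfrac n4+o(n),\qquad H_G(B|Q,V,D)\le\tfrac n4+o(n).\tag{1}$$

Sink 1 gives
$$H_G(X,D,P)\ge H_G(X,P,Q)-o(n)\ge32n-o(n).\tag{2}$$
Sink 2, data processing and the capacity of $E$ give
$$H_G(Q|X,D)\ge H_G(P,Q|X,D)-o(n)\ge H_G(P,Q|X,E)-o(n)\ge\tfrac{3n}4-o(n).\tag{3}$$

**Step 3: A distribution on which sink 7 fails.** Draw $Q'$ from the conditional law of $Q$ given $(G,X,D)$, conditionally independently of everything else. Let $B'$ be the output of the encoder of $B$ when $Q$ is replaced by $Q'$ and its other inputs are kept.

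The messages $U,V$ and the private randomness of the senders of $A,B$ are independent of $(G,X,D,P,Q,Q')$. Hence $(G,D,Q',V,B')$ has the same law as $(G,D,Q,V,B)$, and (1) applies to $B'$.

By (2) and (3),
$$
\begin{aligned}
H_G(X|P,Q',D)&=H_G(X,D,P)+H_G(Q|X,D)-H_G(P,Q',D)\\
&\ge32n+\tfrac{3n}4-32n-o(n).
\end{aligned}
$$
Conditioning further on $U,V$ changes nothing. By (1), conditioning also on $A,B'$ removes at most $n/2+o(n)$ bits. Therefore
$$H_G(X|A,B',P,Q',U,V)\ge\tfrac n4-o(n).$$
By Fano's inequality, sink 7, run on these inputs and $K$, errs with probability
$$\epsilon'\ge\tfrac1{64}-o(1).\tag{4}$$

**Step 4: Comparison with a true execution.** Let $\mathbf M'=(X,P,Q',U,V)$. Let $\mu$ be the law of $(\mathbf M',G)$, let $\pi$ be the law of $(\mathbf M,G)$, and put
$$\nu(\mathbf m,g)=\mu(\mathbf m)\,\pi(g|\mathbf m).$$
Thus $\nu$ describes a true execution of the code on messages distributed as $\mathbf M'$. Under $\nu$, sink 7 errs with probability at most $\epsilon_n$. Its conditional error probability given $(\mathbf m,g)$ is the same in that execution and in Step 3. Data processing gives
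$$\mathrm{KL}(\mu\|\nu)\ge\epsilon'\log(1/\epsilon_n)-1.\tag{5}$$

Let $p,q$ be the second and third entries of $\mathbf m$. Conditional independence gives
$$\frac{\pi(g|\mathbf m)}{\pi(g)}=\frac{\pi(p|g)}{\pi(p)}\cdot\frac{\pi(q|g)}{\pi(q)}.$$
The pair $(Q',G)$ has the law of $(Q,G)$. The $\mu$-expectation of the logarithm of this ratio is therefore $I(P;G)+I(Q;G)=\lambda$. Consequently,
$$\mathrm{KL}(\mu\|\nu)=I(\mathbf M';G)-\lambda.$$
By the construction of $Q'$,
$$
\begin{aligned}
I(\mathbf M';G)&\le I(X,D,P;G)+I(Q';G|X,D,P)\\
&\le I(X,D,P;G)+I(Q;G|X,D)\\
&\le2I(X,D,P,Q;G).
\end{aligned}
$$
Given $(P,Q,K)$, the words $F_A,F_B$ are independent of $(X,D)$. Thus
$$I(X,D,P,Q;G)\le k+I(P,Q;F_A,F_B|K)=k+\lambda.$$
We obtain $\mathrm{KL}(\mu\|\nu)\le\lambda+2k\le L+3k$. With (4) and (5), this proves (a).

**Step 5: Proof of (c).** Weak achievability follows from (b), and (a) excludes $L_n\to0$ when $k=0$. Suppose instead that $k=0$ and $\Delta_n\to0$. Modify the code so that $F_A$ and $F_B$ are drawn from their marginal laws, ignoring the messages.

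For fixed messages, this changes the law of the pair by at most
$$d_{\rm TV}(p_{F_A|Q=q},p_{F_A})+d_{\rm TV}(p_{F_B|P=p},p_{F_B}).$$
The modified code therefore has error at most $\epsilon_n+2\Delta_n$ under every message distribution in which $P$ and $Q$ are each uniform. Steps 2–4 use the error bound only for $\mathbf M$ and $\mathbf M'$, and both have this property. These steps thus apply to the modified code, with $L=k=0$, and give a contradiction. ∎

**Remark 2.** Under average error, the code of Step 1 can use $\hat N=n/256$ and leave the tapped links idle. The separation in Theorem 1 is therefore specific to maximal error.

### 3.3 Results for average error and correlated keys

Fix integers $t,m\ge2$. Put $q=2^m$, $p=1/q$ and $\mathbb F=\mathbb F_q$. The network $\mathcal N_2(t,m)$ is the line
$$S_1\to S_2\to\cdots\to S_t\to\text{sink}.$$
Every link has capacity $tm$. There is one message $M$, held by all of $S_1,\dots,S_t$. Let $C_i$ be the word sent by $S_i$, and let $C=(C_1,\dots,C_t)$.

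For $i\in[t]$ and $j\in[n]$, let $T_{ij}:\mathbb F^{i-1}\to\mathbb F$ be independent uniformly random tables. Define pointers $\Pi_{ij}$ and symbols $X_{ij}$ recursively by
$$\Pi_{ij}=(X_{1j},\dots,X_{i-1,j}),\qquad X_{ij}=T_{ij}(\Pi_{ij}).$$
The $X_{ij}$ are independent and uniform. Dropping the index $j$ denotes the whole sequence over $j\in[n]$, and $X=(X_1,\dots,X_t)$.

Let $\mathcal I_0,\dots,\mathcal I_t\subseteq[n]$ be independent random sets, each containing every position independently with probability $p$. The correlated keys are as follows.

- Node $S_i$ holds $T_i$, the set $\mathcal I_i$, and the pointers $\Pi_{ij}$ for $j\in\mathcal I_i$.
- The sink holds $X$.
- The eavesdropper holds $Z$, which consists of $\mathcal I_0$ and all $X_{ij}$ with $j\in\mathcal I_0$.

The eavesdropper hears every link, so $\mathbf C=(C,Z)$. Define
$$R_{\rm w}=t(1-p)m,\qquad R_0=m+\log(8tm)+3t^2.$$

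**Theorem 2 (An unbounded gap).** *With vanishing average error and no auxiliary key, the weak secrecy capacity of $\mathcal N_2(t,m)$ is $R_{\rm w}$. Its strong secrecy capacity, under either definition, lies between $(1-p)m$ and $R_0$. For fixed $t$, the ratio of the two capacities tends to $t$ as $m\to\infty$.*

**Theorem 3 (The key length that closes the gap).** *Fix a rate $R$ with $R_0<R\le R_{\rm w}$, and consider codes of rate $R$ on $\mathcal N_2(t,m)$ with vanishing average error.*

*(a) There is a constant $c=c(t,m,R)>0$ such that every such sequence of codes with $L_n+k_n=o(n)$ satisfies, for large $n$,*
$$L_n\ \ge\ c\sqrt n\,\exp\!\left(-\frac{k_n^2}{cn}\right).$$

*(b) Strong secrecy in mutual information requires $k_n=\Omega(\sqrt{n\log n})$, and is achievable with $k_n=O(\sqrt{n\log n})$.*

*(c) Strong secrecy in total variation is achievable with key lengths $k_n$ if and only if $k_n/\sqrt n\to\infty$.*

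*The achieving codes use the auxiliary key only at the source nodes.*

The range of rates is nonempty, for instance, when $t=2$ and $m=21$.

**Proof of Theorems 2 and 3.**

**High level structure of the proof:** To use $X_{ij}$ as a pad, node $S_i$ must know the pointer $\Pi_{ij}$. At a rate above $R_0$, many pointers must be known to the sources but hidden from an observer who lacks $M$ and $K$. Each further pointer shown to that observer then reveals a constant amount of information about $(M,K)$. The number of positions seen by the eavesdropper fluctuates on the scale $\sqrt n$, and the key has to absorb this fluctuation.

**Step 1: The codes.** Let $d=o(n)$ be an integer with $d/\sqrt n\to\infty$, and put $a=\lfloor(1-p)n\rfloor-2d$. For an $(a+4d)\times n$ matrix $\Gamma$ over $\mathbb F$, let $\Gamma'$ consist of its first $a$ rows. Call $\mathcal I\subseteq[n]$ *good* if the columns of $\Gamma$ outside $\mathcal I$ are linearly independent and the columns of $\Gamma'$ outside $\mathcal I$ have rank $a$.

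If $a+d\le n-|\mathcal I|\le a+3d$, a uniformly random $\Gamma$ violates each condition with probability at most $q^{-d}$. By Hoeffding's inequality and averaging, we can fix $\Gamma$ so that each $\mathcal I_i$ is good except with probability at most
$$\beta=2e^{-2d^2/n}+2q^{-d}=o(1).$$

Split $M$ into $M_1,\dots,M_t\in\mathbb F^a$, and $K$ into $K_1,\dots,K_t\in\mathbb F^{4d}$. The rate tends to $R_{\rm w}$, and $k=4tmd$. Define
$$Y_i=(M_i,K_i)+\Gamma X_i.$$
Suppose that $S_i$ receives $Y_1,\dots,Y_{i-1}$ and that $\mathcal I_i$ is good. It subtracts the message and the key and solves for $X_1,\dots,X_{i-1}$. It then reads $X_i$ from its tables and sends $Y_1,\dots,Y_i$. In every other case it sends a failure symbol. These words fit on the links for large $n$, and the error is at most $t\beta$.

The eavesdropper's view is a function of $(Y_1,\dots,Y_t,Z)$ and the sets $\mathcal I_1,\dots,\mathcal I_t$. These sets are independent of $(M,Y_1,\dots,Y_t,Z)$. When $\mathcal I_0$ is good, $(Y_1,\dots,Y_t)$ is uniform given $(M,Z)$. Hence
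$$\Delta\le\beta,\qquad L\le\beta\,tmn.$$

Taking $d=\lceil\sqrt{n\ln n}\,\rceil$ proves achievability in Theorem 3(b). Taking $d=\lfloor\min\{k_n/(4tm),\,n^{2/3}\}\rfloor$ proves it in Theorem 3(c). Lower rates are obtained by fixing message symbols, which does not affect these bounds.

If we replace $K$ by further message symbols, the sink recovers them too, and the leakage grows by at most $4tmd=o(n)$. This gives weak secrecy at rate $R_{\rm w}$ with no auxiliary key. Conversely, when $k=0$, Fano's inequality gives
$$nR-o(n)\le I(M;C,X)\le L+H(X|Z)=L+nR_{\rm w}.$$
Finally, forwarding only $M_1+\Gamma'X_1$, with $d=\lceil\sqrt{n\ln n}\,\rceil$, gives strong secrecy at rate $(1-p)m$ with no auxiliary key.

**Step 2: Revealing random positions.** Now consider an arbitrary code whose words have at most $2tmn$ bits, as holds for large $n$. We let $S_i$ see all of $C_{<i}$, and denote its private randomness by $W_i$. Put $\Omega=(M,K)$.

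For an integer $w$, let $J$ be a uniform $w$-subset of $[n]$, independent of everything else. Define
$$V_i=V_i(w)=\big(C_{<i},\,J,\,(\Pi_{ij})_{j\in J}\big),\qquad f_i(w)=I(M;V_i),\qquad g_i(w)=I(\Omega;V_i).$$
Then $f_i\le g_i\le f_i+k$. If $j^*$ is uniform outside $J$, the chain rule gives
$$f_i(w+1)-f_i(w)=I(M;\Pi_{ij^*}|V_i,j^*),\tag{6}$$
and likewise for $g_i$ with $\Omega$ in place of $M$. Pointers at positions in $J$ are determined by $V_i$, so
$$s(w):=\sum_i\big[g_i(w+1)-g_i(w)\big]=\frac1{n-w}\sum_{i,j}I(\Omega;\Pi_{ij}|V_i).\tag{7}$$

Let $\theta(w)=\Pr[\mathrm{Bin}(n,p)>w]$. Steps 3 and 4 prove that, for every $w\le2pn$,
$$I(\Omega;X|C)\le n\big[R_0+m\,s(w)+tm\,\theta(w)\big].\tag{8}$$

**Step 3: An upper bound on $H(X|C)$.** Call $(i,j)$ *hidden* if the true value of $\Pi_{ij}$ has conditional probability less than $1/(8m)$ given $V_i$. Let $\bar N$ be the expected number of hidden pairs.

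Let $\sigma_j$ be the largest $i$ for which $(i,j)$ is not hidden. It exists because $\Pi_{1j}$ is empty. Given $V_1,\dots,V_t$ and $\sigma_j=i$, the pointer $\Pi_{ij}$ has at most $8m$ possible values. The column $(X_{1j},\dots,X_{tj})$ then has at most $8m\,q^{t-i+1}$ possible values. Also, $t-\sigma_j$ is at most the number of hidden pairs in column $j$.

Revealing the columns in $J$ costs at most $wtm$ bits, and describing each $\sigma_j$ costs at most $\log t$ bits. Therefore
$$H(X|C)\le wtm+H(X|V_1,\dots,V_t)\le wtm+n\log(8tm)+nm+m\bar N.\tag{9}$$

**Step 4: A lower bound on $H(X|C,\Omega)$.** Expanding $H(X,C|\Omega)$ in the order $C_1,X_1,C_2,X_2,\dots$ and subtracting $H(C|\Omega)$ gives
$$H(X|C,\Omega)=\sum_i\Big[H(X_i|\Pi_i,C_{\le i},\Omega)-I(C_i;\Pi_i|C_{<i},\Omega)\Big].\tag{10}$$
The triple $(T_i,W_i,\mathcal I_i)$ is independent of $(\Omega,C_{<i},\Pi_i)$. The only further input of $S_i$ is its sample of pointers. Hence
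$$I(C_i;\Pi_i|C_{<i},\Omega)\le pn\,tm.\tag{11}$$

To bound the first term in (10), choose $J_i$ uniformly among the $w$-sets containing $\mathcal I_i$ if $|\mathcal I_i|\le w$, and uniformly among all $w$-sets otherwise. By symmetry, $J_i$ is uniform. Put
$$G_i=\big(\Omega,\,C_{<i},\,\mathcal I_i,\,J_i,\,(\Pi_{ij})_{j\in J_i}\big).$$
Let $\mathcal S_i$ be the set of table cells $(j,\Pi_{ij})$ for which the true value of $\Pi_{ij}$ has conditional probability at most $1/m$ given $G_i$.

Fix a value of $G_i$ with $|\mathcal I_i|\le w$. Under this conditioning:

- the cells of $T_i$ are independent and uniform;
- $C_i$ is a function of $(T_i,W_i)$, so $(T_i,C_i)$ is independent of $\Pi_i$;
- $\mathcal S_i$ is a function of $\Pi_i$, and contains each cell with probability at most $1/m$.

Given $\Pi_i$, the sequence $X_i$ determines the entries in the cells of $\mathcal S_i$. By (A2), the conditional entropy of $X_i$ given $(\Pi_i,C_i)$ is therefore at least $m\,\mathbb E[|\mathcal S_i|\mid G_i]-2tn$. For values of $G_i$ with $|\mathcal I_i|>w$, use the lower bound zero and $|\mathcal S_i|\le n$. Averaging gives
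$$H(X_i|\Pi_i,C_{\le i},\Omega)\ge H(X_i|\Pi_i,C_i,G_i)\ge m\,\mathbb E|\mathcal S_i|-mn\,\theta(w)-2tn.\tag{12}$$

The pair $(\mathcal I_i,J_i)$ is independent of $(\Omega,C_{<i},\Pi_i)$. Hence $\mathbb E|\mathcal S_i|$ equals the expected number of positions $j$ whose true pointer has probability at most $1/m$ given $(\Omega,V_i)$. If a hidden pair fails this condition, then learning $\Omega$ has multiplied the probability of its pointer by more than $8$. By (A1), this happens with probability at most $I(\Omega;\Pi_{ij}|V_i)$. Using (7),
$$\sum_i\mathbb E|\mathcal S_i|\ge\bar N-n\,s(w).\tag{13}$$

Combining (9)–(13), the terms $m\bar N$ cancel and we obtain
$$\frac1nI(\Omega;X|C)\le m+\log(8tm)+\frac{wtm}n+pt^2m+2t^2+m\,s(w)+tm\,\theta(w).$$
Since $w\le2pn$ and $pm\le1/2$, we have $wtm/n+pt^2m+2t^2\le t+\tfrac52t^2\le3t^2$. This proves (8).

**Step 5: Leakage above $R_0$.** Take a sequence of codes of rate $R>R_0$, with vanishing error and $L+k=o(n)$. Fano's inequality gives
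$$nR-o(n)\le I(M;X,C,K)\le L+k+I(\Omega;X|C).$$
By Chebyshev's inequality, there is a constant $\kappa>0$ such that $tm\,\theta(w)\le(R-R_0)/4$ for all $w\ge w_0:=\lceil pn+\kappa\sqrt n\,\rceil$. Put $\eta=(R-R_0)/(2m)$. For large $n$, (8) gives
$$s(w)\ge\eta\qquad\text{for all }w_0\le w\le2pn.$$

Let $w_1=w_0+\lceil\sqrt n+2tk/\eta\rceil$, which is at most $2pn$ for large $n$. Summing over $w_0\le w<w_1$ and using $f_i\le g_i\le f_i+k$, we get
$$\sum_i\big[f_i(w_1)-f_i(w_0)\big]\ge\eta(w_1-w_0)-tk\ge\frac\eta2(w_1-w_0).$$
So, for some $i$,
$$f_i(w_1)-f_i(w_0)\ge\frac\eta{2t}(w_1-w_0).\tag{14}$$

Let $\alpha=\Pr[|\mathcal I_0|\ge w_1]$. Since $w_1-pn=O(\sqrt n+k)$, (A4) gives
$$\alpha\ge c_1\exp\!\big(-k^2/(c_1n)\big)$$
for a constant $c_1>0$ that depends only on $t,m,R$.

The set $\mathcal I_0$ is independent of $(M,C,X)$. On the event $|\mathcal I_0|\ge w_1$, the eavesdropper can subsample its positions to produce $V_i(w_1)$, with the correct joint law with $M$. Therefore
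$$L\ge\alpha f_i(w_1)\ge\frac{\alpha\eta}{2t}\sqrt n.$$
This proves Theorem 3(a). If $k\le c_2\sqrt{n\log n}$ along a subsequence, for a small enough constant $c_2>0$, the right side tends to infinity along it. This proves necessity in Theorem 3(b).

**Step 6: Total variation.** Suppose that $R>R_0$, that the error and $\Delta$ tend to zero, and that $k=O(\sqrt n)$ along a subsequence. By (A3), $L=o(n)$. Step 5 therefore applies along this subsequence, and $\alpha$ is bounded away from zero. By (6) and (14), there are $i$ and $w<w_1$ with
$$I(M;\Pi_{ij^*}|V_i(w),j^*)\ge\frac\eta{2t}.\tag{15}$$

On the event $|\mathcal I_0|\ge w_1$, the eavesdropper can also produce $(V_i(w),j^*,\Pi_{ij^*})$. This event is determined by its view and is independent of $M$. The joint law of $M$ and this triple is thus within total variation $\Delta/\alpha\to0$ of the product of their marginals.

The pointer $\Pi_{ij^*}$ takes at most $q^t$ values, a number that does not depend on $n$. By (A3), the left side of (15) tends to zero, which is a contradiction. This proves necessity in Theorem 3(c).

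Steps 5 and 6 with $k=0$ give the upper bound $R_0$ in Theorem 2. For fixed $t$, both $R_0/m$ and $1-p$ tend to one as $m\to\infty$, which gives the stated ratio. ∎

## 4 Conclusion

The auxiliary key in the weak-to-strong conversion of [1] can be removed for linear codes, but not in general. Under maximal error, Theorem 1 separates the two regions within the model of [1]. Under average error with correlated keys, Theorem 2 shows that the loss can be an arbitrarily large factor. For the same networks, Theorem 3 shows that the two definitions of strong secrecy need keys of different orders of length.

We have not settled the remaining case, in which the error is averaged over messages and all keys are independent and uniform.

## Appendix A: Tools from information theory and probability

All four facts are standard.

**(A1) Large likelihood ratios.** For pmfs $\rho$ and $\pi$,
$$\Pr_{x\sim\rho}[\rho(x)>8\pi(x)]\le\mathrm{KL}(\rho\|\pi).$$

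*Proof.* In nats, the divergence is $\sum_x[\rho\ln(\rho/\pi)-\rho+\pi]$. Every term is nonnegative, and a term with $\rho>8\pi$ is at least $\rho(\ln8-1)\ge\rho$. The divergence in bits is at least the divergence in nats. ∎

**(A2) Shearer's inequality for mutual information.** Let $T=(T_u)_u$ be a finite family of independent random variables, jointly distributed with $Y$. Let $\mathcal S$ be a random index set, independent of $(T,Y)$, with $\Pr[u\in\mathcal S]\le\delta$ for all $u$. Then
$$I(T_{\mathcal S};Y|\mathcal S)\le\delta H(Y).$$

*Proof.* Order the indices. For a fixed set $s$, independence of the $T_u$ gives
$$I(T_s;Y)=\sum_{u\in s}I\big(T_u;Y,(T_v)_{v\in s,\,v<u}\big)\le\sum_{u\in s}I(T_u;Y|T_{<u}).$$
The average over $\mathcal S$ is at most $\delta I(T;Y)\le\delta H(Y)$. ∎

**(A3) Continuity of conditional entropy** [15, Lemma 2]. If two laws of a pair $(Y,Y')$ are within total variation $\delta\le1$, and $Y$ takes at most $N$ values, then their values of $H(Y|Y')$ differ by at most
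$$2\delta\log N+(1+\delta)\,h\!\left(\frac\delta{1+\delta}\right).$$

**(A4) A lower bound on binomial tails** [16]. If $p\le1/4$ and $w$ is an integer with $pn\le w\le n$, then
$$\Pr[\mathrm{Bin}(n,p)\ge w]\ge1-\Phi\!\left(\frac{w-pn}{\sqrt{np(1-p)}}\right),$$
where $\Phi$ is the standard normal distribution function. Moreover, $1-\Phi(x)\ge c_0e^{-x^2}$ for all $x\ge0$ and an absolute constant $c_0>0$.
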